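\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\bn{\mathbf{n}}
\def\Zreg{Z_{\mathrm{reg}}}
\def\tZ{\widetilde{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Multi-degrees and real critical points]{Multi-Degrees and Real Critical Points in\\ Polynomial Optimization over Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the number of critical points of a generic polynomial program with prescribed multi-degrees on an arbitrary irreducible affine variety. Rose's formula is the case of affine space. We also write down an instance that attains this number, and determine which of its critical points are real. On affine space they are Laurent series with rational coefficients and explicit leading terms. As a consequence, all critical points can be real, for all multi-degrees and any number of constraints. The same holds on every real affine subspace, on every ellipsoid, and for overlapping groups of variables.
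\end{abstract}

\maketitle

\section{Introduction}

This paper concerns polynomial programs of the form
\begin{equation}\label{eq:problem}
\begin{gathered}
\operatorname{minimize}\ f_0(x),\quad x\in Z\cap\R^n,\\
\text{subject to } f_1(x)=\dots=f_m(x)=0 .
\end{gathered}
\end{equation}
The irreducible variety $Z\subseteq\C^n$ is fixed. It may be singular, and nothing is assumed about its behaviour at infinity. The coordinates come in $k$ groups $X_1,\dots,X_k$ of sizes $\bn=(n_1,\dots,n_k)$, and $f_j$ has degree at most $d_{j,i}$ in the group $X_i$. We assume that the multi-degree $d_0$ has positive entries, while $d_1,\dots,d_m\in\Z_{\ge0}^k$ are arbitrary. The \emph{algebraic degree} $\Delta(Z)$ of \eqref{eq:problem} is the number of complex critical points in the smooth locus $\Zreg$ for generic $f_0,\dots,f_m$.

For formal variables $Y=(Y_1,\dots,Y_k)$ and $r\in\Z_{\geq0}^k$ put
\begin{equation}\label{eq:D}
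G=\frac{1}{1-\langle d_0,Y\rangle}\prod_{j=1}^m\frac{\langle d_j,Y\rangle}{1-\langle d_j,Y\rangle},
\qquad
D(r)=[Y^r]\,(1-Y)^r\,G ,
\end{equation}
where $(1-Y)^r=\prod_i(1-Y_i)^{r_i}$ and $[Y^r]$ extracts a coefficient. The main theorem of Rose \cite[Theorem 3.4]{Rose} says that $\Delta(\C^n)=D(\bn)$ when all multi-degrees are positive.\footnote{The printed statement has $1-\langle d_j,Y\rangle$ in place of the class $\langle d_j,Y\rangle$ of a constraint, which affects only the sign. We follow the derivation and Example 3.5 of \cite{Rose}.} We strengthen it in three ways.

First, for every $Z$ we prove the cancellation-free formula
\begin{equation}\label{eq:main}
\Delta(Z)=\sum_{0\le r\le \bn}\beta_r(Z)\,D(r).
\end{equation}
The numbers $\beta_r(Z)$ depend neither on $m$ nor on the multi-degrees. To define them, cut $\Zreg$ with $r_i$ generic affine-linear equations in $X_i$, for each $i$. Then $\beta_r(Z)$ counts the critical points with nonzero value, on this section, of a product of $k$ generic affine-linear functions, one in each group.

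Second, we give an explicit instance whose critical points are indexed by the objects counted in \eqref{eq:main}. For $Z=\C^n$ each critical point is a Laurent series in one parameter, with a closed formula for its leading term. The outlook of \cite{Rose} asks for an easily solved instance of this kind.

Third, we show that $\Delta(Z)$ is attained by real critical points when $Z$ is $\C^n$, a real affine subspace, or an ellipsoid. In particular, Rose's number is the exact maximum over the reals. Subspaces cover the case of overlapping groups of variables.

\begin{example}[$n=k=2$, $m=0$]
Let $Z$ be the cuspidal curve $\{(s^2,s^3):s\in\C\}$ and $d_0=(a,b)$. We have $\beta_{(1,0)}=2$ and $\beta_{(0,1)}=3$. Also $\beta_{(0,0)}=3$, since a generic product $(s^2-c)(s^3-c')$ has three critical points with $s\ne0$. Formula \eqref{eq:main} gives $\Delta(Z)=3+2(a-1)+3(b-1)=2a+3b-2$. Indeed, $f_0(s^2,s^3)$ has degree $2a+3b$, and one of its critical points is the cusp.
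\end{example}

For $Z=\C^n$ and $k=1$ the algebraic degree is due to Nie and Ranestad \cite{NR}. After \cite{Rose}, Lindberg, Monin and Rose \cite{LMR} treated admissible monomial supports, and Esterov \cite[Theorem 1.8]{Est} counted critical points in the torus for arbitrary supports; see also \cite{Sel}. These are complex counts for equations that are generic relative to their supports, or mildly degenerate. On a fixed variety with smooth projective closure, Safey El Din and Spaenlehauer \cite{SS} bound $\Delta(Z)$ by polar degrees when $k=1$ and $m=0$. For $k=1$ our $\beta_r(Z)$ are the sectional linear optimization degrees of Maxim, Rodriguez, Wang and Wu \cite{MRWW}, which can be much smaller than the polar degrees \cite{Goe}. Explicit start systems for a linear objective and one constraint appear in \cite{LMR2}, and tropical algorithms for general supports in \cite{EMM}. The closest published result over the reals that we know is Kozhasov's theorem \cite{Koz}, which covers the sphere with $k=1$ and $m=0$.

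Several of our tools are standard. Counting critical points with logarithmic forms follows \cite{CHKS,Huh}. Reading them off from the simplices of a triangulation is an idea from Viro's patchworking, as applied by Itenberg and Shustin \cite{IS}, and from polyhedral homotopies \cite{HS}. Our simplices come from the chimney construction described in \cite{HPPS}. The point is that for one particular order they account for \emph{all} critical points, each simplex giving at most one, and that this instance can be transferred to any variety.

Section \ref{sec:equations} describes the critical points as zeros of a section of a vector bundle. Section \ref{sec:counting} proves \eqref{eq:main}, Section \ref{sec:construct} constructs the instance, and Section \ref{sec:real} treats real critical points. The three main results are Theorems \ref{thm:count}, \ref{thm:instance} and \ref{thm:real}. Section \ref{sec:homotopy} explains the consequence for homotopy continuation.

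\section{Critical point equations on a variety}\label{sec:equations}

Let $N=\dim Z$. We write $e_i$ for the unit vectors of $\Z^k$ and $|r|=r_1+\dots+r_k$, and we compare vectors entrywise. An \emph{instance} is a tuple $f=(f_0,\dots,f_m)$ of complex polynomials with $\deg f_j\le d_j$. Its \emph{critical points} are the critical points of the Lagrangian
\[
\cL=f_0+\lambda_1f_1+\dots+\lambda_mf_m\quad\text{on }\Zreg\times\C^m .
\]
A critical point is \emph{nondegenerate} if the Hessian is invertible there. Where $df_1,\dots,df_m$ are independent on $\Zreg$, these are the usual notions for the restriction of $f_0$ to the feasible set, as one sees by taking $f_1,\dots,f_m$ among the local coordinates.

\begin{lemma}\label{lem:conservation}
Suppose that a generic instance has exactly $\Delta$ critical points. Then every instance has at most $\Delta$ nondegenerate critical points. If it has $\Delta$ of them and $\Delta>0$, then it has no other critical points.
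\end{lemma}

\begin{proof}
Nondegenerate critical points persist under perturbation, which gives the bound. For fixed $(x,\lambda)$, the $N+m$ critical point equations are independent linear conditions on $f$: vary the linear terms of $f_0$ and the constant terms of $f_1,\dots,f_m$. So the variety of triples $(x,\lambda,f)$ solving them is a vector bundle over $\Zreg\times\C^m$, and is irreducible. If $\Delta>0$, the triples with generic $f$ are dense in it for the Euclidean topology. Every critical point of $f$ is then a limit of critical points of generic instances tending to $f$. When $f$ has $\Delta$ nondegenerate critical points, their continuations exhaust the critical points of all nearby generic instances.
\end{proof}

Let $\cX=\P^{n_1}\times\dots\times\P^{n_k}$, let $H=H_1+\dots+H_k$ be the divisor at infinity, and let $E=\Omega^1_{\cX}(\log H)$. Over $\Zreg$, the cotangent bundle of $Z$ is a quotient of $E$. This defines a map from $\Zreg$ to the Grassmann bundle of rank $N$ quotients of $E$. By resolution of singularities, it extends to a smooth projective compactification $\tZ$ of $\Zreg$ whose boundary $\tZ\setminus\Zreg$ is a simple normal crossing divisor. We obtain a morphism $\pi:\tZ\to\cX$ and a rank $N$ quotient bundle $\cN$ of $\pi^*E$.

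Let $B$ be the reduced divisor $\pi^{-1}(H)$, which is part of the boundary. The pullback of forms $\pi^*E\to\Omega^1_{\tZ}(\log B)$ vanishes on the kernel of $\pi^*E\to\cN$ over $\Zreg$, and hence everywhere. It therefore induces a map
\begin{equation}\label{eq:nash}
\cN\longrightarrow\Omega^1_{\tZ}(\log B).
\end{equation}
We write $Y_i$ also for the class of $\pi^*H_i$, and $\cO(\delta)$ for the line bundle of $\pi^*\sum_i\delta_iH_i$. A polynomial $g$ of multi-degree at most $\delta$ is a section of $\cO(\delta)$. Its differential is a section of $\pi^*E\otimes\cO(\delta)$, and so gives a section of $\cN\otimes\cO(\delta)$.

We treat $\Delta(Z)$ and $\beta_r(Z)$ together. Fix multi-degrees $\delta_0,\dots,\delta_q\in\Z^k_{\ge0}$ and integers $u_0,\dots,u_q\ge0$ such that all entries of $\sum_hu_h\delta_h$ are positive. Let $g_h$ be generic polynomials of multi-degree at most $\delta_h$, and put
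\[
\Phi=\prod_{u_h>0}g_h^{u_h},\qquad
\cV=\{p\in\tZ : \text{the sections $g_h$ with $u_h=0$ vanish at }p\},\qquad V=\cV\cap\Zreg .
\]
The linear systems involved have no base points on $\tZ$. By Bertini's theorem,
\begin{equation}\label{eq:snc}
\text{the zero divisors of the sections $g_h$ and $\tZ\setminus\Zreg$ add up to a simple normal crossing divisor.}
\end{equation}
Thus $\cV$ is smooth of the expected dimension or empty, and $V$ is dense in it. On $\cV$ consider the bundle map
\[
\cM:\bigoplus_{h=0}^q\cO(-\delta_h)\longrightarrow\cN\oplus\bigoplus_{u_h>0}\cO,
\qquad
\mu\longmapsto\Big(\sum_h\mu_h\,dg_h,\ (\mu_hg_h)_{u_h>0}\Big).
\]
Let $\cQ$ be its cokernel, and let $\tau$ be the image in $\cQ$ of the constant section $(0,u)$, where $u=(u_h)_{u_h>0}$.

\begin{lemma}\label{lem:bundle}
The map $\cM$ is injective on every fibre, so $\cQ$ is a vector bundle of rank $\dim\cV$. The section $\tau$ has no zeros on $B$.
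\end{lemma}

\begin{proof}
Fix $p\in\cV$ and local equations $z_\alpha$ for the components of $B$ through $p$. Trivialize $\cO(\delta_h)$ by a monomial $z^{-a_h}$, and write $g_h=\hat g_hz^{-a_h}$. In this trivialization $dg_h$ becomes $d\hat g_h-\hat g_h\sum_\alpha a_{h,\alpha}\,dz_\alpha/z_\alpha$. Suppose that $\cM_p(\mu)=(0,\theta u)$ with $\theta\in\{0,1\}$. Then $\mu_h\hat g_h(p)=\theta u_h$ for all $h$, including those with $u_h=0$. Applying \eqref{eq:nash} gives
\begin{equation}\label{eq:residue}
\sum_h\mu_h\,d\hat g_h=\theta\sum_\alpha\Big(\sum_hu_ha_{h,\alpha}\Big)\frac{dz_\alpha}{z_\alpha}
\end{equation}
in the fibre of $\Omega^1_{\tZ}(\log B)$ at $p$.

If $\theta=0$, only the $\hat g_h$ that vanish at $p$ occur on the left. By \eqref{eq:snc}, they and the $z_\alpha$ are part of a coordinate system. Hence $\mu=0$.

If $\theta=1$ and $p\in B$, take residues along a component $z_\alpha=0$. The left side of \eqref{eq:residue} gives zero. The right side gives the multiplicity of this component in $\pi^*\sum_i(\sum_hu_h\delta_{h,i})H_i$, which is positive. So $\tau(p)\ne0$.
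\end{proof}

\section{Counting critical points on a variety}\label{sec:counting}

For an integer $u$ and a linear form $T$ in $Y$, put
\[
\varphi(u,T)=\frac1{1-T}\quad\text{if }u\ne0,\qquad \varphi(0,T)=\frac{T}{1-T}=\frac1{1-T}-1 .
\]

\begin{proposition}\label{prop:master}
The critical points of $\Phi$ on $V\setminus\{\Phi=0\}$ are nondegenerate. Their number is
\[
\int_{\tZ}c(\cN)\prod_{h=0}^q\varphi\big(u_h,\langle\delta_h,Y\rangle\big).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:bundle}, a zero $p$ of $\tau$ lies over $\C^n$. It satisfies $\Phi(p)\neq0$, because $\mu_hg_h(p)=u_h$ must be solvable. On the open subset of $\cV\setminus B$ where $\Phi\neq0$ we have
\[
\cQ\cong\cN/\langle dg_h:u_h=0\rangle,\qquad \tau=-\sum_{u_h>0}u_h\frac{dg_h}{g_h}=-d\log\Phi .
\]
So the zeros of $\tau$ in $V$ are the critical points in question, and reduced zeros are nondegenerate critical points.

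Keep the $g_h$ with $u_h=0$ fixed and regard the others as parameters. For each coordinate $x$ in a group $X_i$ there is an $h$ with $u_h\delta_{h,i}>0$. Adding $s\,(x-x(\pi(p)))$ to this $g_h$ changes $\tau(p)$ by $-s\,u_h\,dx/g_h(p)$. These vectors span $\cQ_p$. Hence, for each fixed $p\notin B$, the map from the parameters with $\Phi(p)\ne0$ to $\cQ_p$ is a submersion, and $\tau(p)=0$ imposes $\dim\cV$ conditions. Since $\cV\setminus V$ has smaller dimension than $\cV$, generic parameters give no zeros there. The universal section is transversal to the zero section, so for generic parameters all zeros are reduced, by generic smoothness.

The number of zeros is therefore $\int_\cV c(\cQ)$. Finally, $c(\cQ)=c(\cN)/\prod_h(1-\langle\delta_h,Y\rangle)$ and $[\cV]=\prod_{u_h=0}\langle\delta_h,Y\rangle$.
\end{proof}

A \emph{flag} is a choice, for each $i$, of affine-linear functions $\ell_{i,0},\dots,\ell_{i,n_i}$ of $X_i$. For $0\le r\le\bn$ put
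\[
Z_r=\Zreg\cap\{\ell_{i,l}=0\text{ for all $i$ and all }l<r_i\},\qquad
\Phi_r=\prod_{i=1}^k\ell_{i,r_i}^{\,d_{0,i}} .
\]
We call the critical points of $\Phi_r$ on $Z_r\setminus\{\Phi_r=0\}$ the \emph{anchors of type $r$}. For a generic flag, $Z_r$ is cut out transversally. By Proposition \ref{prop:master} the anchors are then nondegenerate, and their number is
\begin{equation}\label{eq:beta}
\beta_r(Z)=\int_{\tZ}c(\cN)\,P_r,\qquad P_r=\prod_{i=1}^k\frac{Y_i^{r_i}}{(1-Y_i)^{r_i+1}} .
\end{equation}
This does not depend on the positive exponents $d_{0,i}$, so it agrees with the definition in the introduction.

\begin{lemma}\label{lem:expansion}
As formal power series, $G=\sum_{r\geq0}D(r)P_r$.
\end{lemma}

\begin{proof}
The lowest term of $P_r$ is $Y^r$, so $G$ has a unique expansion in the $P_r$. The number $[Y^a](1-Y)^aP_r=\prod_i[Y_i^{a_i-r_i}](1-Y_i)^{a_i-r_i-1}$ is $1$ for $a=r$ and $0$ otherwise. Hence the coefficient of $P_a$ is $D(a)$.
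\end{proof}

\begin{theorem}\label{thm:count}
Let $Z\subseteq\C^n$ be any irreducible closed subvariety, let $d_0\in\Z_{>0}^k$, and let $d_1,\dots,d_m\in\Z_{\ge0}^k$. A generic instance has exactly
\[
\Delta(Z)=\sum_{0\le r\le\bn}\beta_r(Z)\,D(r)
\]
critical points, all nondegenerate. No instance has more nondegenerate critical points.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:master} to $g_j=f_j$ with exponents $(1,0,\dots,0)$. By \eqref{eq:snc}, zero is not a critical value of $f_0$ on $V$. So all critical points are nondegenerate, and there are $\int c(\cN)\,G$ of them. Now use Lemma \ref{lem:expansion}, equation \eqref{eq:beta}, and $Y_i^{n_i+1}=0$. The last claim is Lemma \ref{lem:conservation}.
\end{proof}

\begin{example}
Let $Z=\C^n$. If $r_i<n_i$ for some $i$, then $\ell_{i,r_i}$ is a nonconstant affine-linear function on the $i$-th factor of $Z_r$, so $\beta_r=0$. As $Z_{\bn}$ is a point, we recover $\Delta(\C^n)=D(\bn)$. For $k=1$, $m=0$ and arbitrary $Z$, we get $\Delta(Z)=\sum_r\beta_r(Z)(d_0-1)^r$. This has the shape of the bound in \cite{SS}, but it is an equality and needs no smoothness.
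\end{example}

\section{Constructing critical points}\label{sec:construct}

Take homogeneous variables $y_{i,0},\dots,y_{i,n_i}$ for each group, and an auxiliary variable $\lambda_0$ that is later set to $1$. Consider all monomials $a=\lambda_jy^\alpha$ in which $y^\alpha$ has multi-degree exactly $d_j$. Sort them increasingly in the lexicographic order of $(j,\alpha_{1,0},\alpha_{1,1},\dots,\alpha_{k,n_k})$. If $a$ has position $R\in\{0,1,2,\dots\}$, put
\[
w(a)=K^R,\qquad\text{where } K=1+\big(1+\max_j|d_j|\big)^{n+m+1}.
\]
Choose any nonzero numbers $c_a$, for example $c_a=1$, and define
\begin{equation}\label{eq:F}
F_j=\sum_{a=\lambda_jy^\alpha}c_a\,t^{w(a)}\,y^\alpha,\qquad j=0,\dots,m.
\end{equation}
For $0\le r\le\bn$, let $\cL_r$ be obtained from $F_0+\sum_{j\ge1}\lambda_jF_j$ by setting $y_{i,r_i}=1$ and $y_{i,l}=0$ for $l>r_i$. This is the Lagrangian of a program with groups of sizes $r_1,\dots,r_k$. We first find $D(r)$ critical points of $\cL_r$, for each $r$.

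Fix $r$. Record each monomial of $\cL_r$ by its exponents in $\lambda_0,\dots,\lambda_m$ and the $|r|$ remaining variables. This gives a set $A\subset\Z^{m+1+|r|}$. Its inherited order is again lexicographic in $(j,\alpha)$, because the exponent of $y_{i,r_i}$ is determined by $j$ and the earlier exponents. For $m\le q\le m+|r|$, let $A_q\subset\Z^{q+1}$ be the projection of $A$ to the first $q+1$ coordinates, ordered in the same way. For $b=\lambda_jy^\alpha\in A_q$, let $\delta(b)=d_j-\deg y^\alpha\in\Z^k_{\ge0}$ be the unused degree. It is a linear function of $b$. If the next variable belongs to the group $i$, then
\[
A_{q+1}=\{(b,l):b\in A_q,\ 0\le l\le\delta_i(b)\}.
\]

We define a tree of increasing sequences $\sigma=(b_0,\dots,b_q)$ in $A_q$, called \emph{cells}. The root is $A_m=(\lambda_0,\dots,\lambda_m)$. Let $q<m+|r|$ and let $i$ be as above. A cell $\sigma$ in $A_q$ has one child for each pair $(h,\kappa)$ with $0\le\kappa<\delta_i(b_h)$:
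\[
\sigma[h,\kappa]=\big((b_0,\delta_i(b_0)),\dots,(b_{h-1},\delta_i(b_{h-1})),\ (b_h,\kappa),\ (b_h,\kappa+1),\ (b_{h+1},0),\dots,(b_q,0)\big).
\]
A child determines its parent and the pair $(h,\kappa)$. By induction every cell is a lattice basis, since the two points over $b_h$ differ by the last unit vector.

Let $o$ be the exponent vector of $\lambda_0$. The \emph{weights} of $\sigma$ are the integers $u_\nu$ with $o=\sum_\nu u_\nu b_\nu$. The first $m+1$ coordinates of every point of $A_q$ add up to $1$, so $\sum_\nu u_\nu=1$. Comparing last coordinates shows that the weights of $\sigma[h,\kappa]$ arise from those of $\sigma$ by the replacement
\begin{equation}\label{eq:split}
u_h\ \longmapsto\ (s+u_h,\,-s),\qquad s=\sum_{\nu<h}u_\nu\delta_i(b_\nu)+\kappa u_h .
\end{equation}
A \emph{good cell of type $r$} is a cell in $A=A_{m+|r|}$ whose weights are all nonzero.

\begin{lemma}\label{lem:positive}
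In \eqref{eq:split} we always have $s+u_h>0$. Every cell with $q<m+|r|$ has a child. If the children are ordered lexicographically by $(h,\kappa)$, then $s=0$ for the first child and $s>0$ for all others.
\end{lemma}

\begin{proof}
For a cell and any group $i'$, put $S_{i'}(h)=\sum_{\nu\le h}u_\nu\delta_{i'}(b_\nu)$, with $S_{i'}(-1)=0$. We show by induction along the tree that
\begin{equation}\label{eq:invariant}
S_{i'}(h)>0\quad\text{unless}\quad\delta_{i'}(b_0)=\dots=\delta_{i'}(b_h)=0 .
\end{equation}
The root has weights $(1,0,\dots,0)$, so there $S_{i'}(h)=d_{0,i'}>0$ for all $h\geq0$.

Assume \eqref{eq:invariant} for $\sigma$ and consider $\sigma[h,\kappa]$. As $\delta_i(b_h)>0$, the numbers $S_i(h),\dots,S_i(q)$ are positive. The number $s+u_h$ is a convex combination of $S_i(h-1)\ge0$ and $S_i(h)>0$, with coefficient $(\kappa+1)/\delta_i(b_h)>0$ on the latter. So $s+u_h>0$. The function $\delta_i$ vanishes on the first $h$ points of the child, and its remaining partial sums are
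\[
(s+u_h)(\delta_i(b_h)-\kappa),\quad S_i(h),\quad\dots,\quad S_i(q).
\]
These are positive. For $i'\ne i$, the child has the partial sums of $\sigma$ and one more, namely $S_{i'}(h-1)+(s+u_h)\delta_{i'}(b_h)$. This is positive unless $\delta_{i'}$ vanishes on $b_0,\dots,b_h$. So \eqref{eq:invariant} holds for the child.

Children exist because $S_i(q)=\delta_i(o)=d_{0,i}\ne0$. The first child has $s=0$. For any other child, $s$ equals the value of $s+u_h$ for the preceding child.
\end{proof}

\begin{lemma}\label{lem:cells}
There are exactly $D(r)$ good cells of type $r$.
\end{lemma}

\begin{proof}
For a cell $\sigma$ put $G_\sigma=\prod_\nu\varphi(u_\nu,\langle\delta(b_\nu),Y\rangle)$. At the root this is $G$. For a child $\sigma'=\sigma[h,\kappa]$, let $T=\langle\delta(b_h),Y\rangle-\kappa Y_i$, and let $\Pi$ be the product of the factors of $G_{\sigma'}$ at the points not lying over $b_h$. Whether or not $u_h=0$,
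\begin{equation}\label{eq:telescope}
\Pi\,\varphi(u_h,T)-\Pi\,\varphi(u_h,T-Y_i)=\frac{Y_i\,\Pi}{(1-T)(1-T+Y_i)} .
\end{equation}
Sum this over the children in order. On the left, each step lowers the coefficient of $Y_i$ in one factor by one, so the sum telescopes to $G_\sigma-G_\sigma|_{Y_i=0}$. By Lemma \ref{lem:positive}, the right side of \eqref{eq:telescope} is $Y_iG_{\sigma'}$ for all children but the first. For the first child we have $s=0$, $u_h>0$ and $\Pi/(1-T)=G_\sigma$, so the right side is $Y_i(G_{\sigma'}+G_\sigma)$. Therefore
\[
(1-Y_i)\,G_\sigma=G_\sigma|_{Y_i=0}+Y_i\sum_{\sigma'}G_{\sigma'} .
\]
Let $\rho\in\Z^k_{\geq0}$ count, group by group, the variables of $\cL_r$ that are not yet recorded in $A_q$. Then $\rho_i\ge1$. Multiply by $(1-Y)^{\rho-e_i}$ and extract the coefficient of $Y^\rho$. The first term on the right has degree less than $\rho_i$ in $Y_i$, so
\[
[Y^\rho](1-Y)^\rho G_\sigma=\sum_{\sigma'}[Y^{\rho-e_i}](1-Y)^{\rho-e_i}G_{\sigma'} .
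\]
Descending from the root, we find that $D(r)$ is the sum of the constant terms of $G_\sigma$ over all cells in $A$. That constant term is $1$ if $\sigma$ is good and $0$ otherwise.
\end{proof}

The next lemma explains the choice of $w$.

\begin{lemma}\label{lem:lex}
Let $\sigma$ be a cell in $A_q$, and let $\sum_{a\in A_q}\gamma_aa=0$ be a nontrivial real relation with $\gamma_a\ge0$ for all $a\notin\sigma$. Then the largest $a$ with $\gamma_a\neq0$ has $\gamma_a>0$.
\end{lemma}

\begin{proof}
There are no such relations in $A_m$. Assume the claim for $\sigma$, and suppose that a relation $\gamma$ for $\sigma[h,\kappa]$ has negative leading coefficient. Its leading point then belongs to $\sigma[h,\kappa]$, and lies over some $b_\nu$. The sums $\bar\gamma_b=\sum_l\gamma_{(b,l)}$ form a relation in $A_q$, possibly trivial, which is nonnegative outside $\sigma$ and zero for $b>b_\nu$. By induction $\bar\gamma_{b_\nu}\ge0$.

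If $\nu>h$, the leading point is $(b_\nu,0)$, and its coefficient is $\bar\gamma_{b_\nu}\geq0$. This is a contradiction.

Let $\nu\le h$. Put $l_0=\delta_i(b_\nu)$ if $\nu<h$, and $l_0=\kappa$ if $\nu=h$. Apply the linear function $(b,l)\mapsto\delta_i(b)-l$ to the relation. This function is nonnegative on $A_{q+1}$, and vanishes at the points of $\sigma[h,\kappa]$ lying over any $b<b_\nu$. So the points over $b<b_\nu$ contribute nonnegatively, and
\[
0\ \ge\ \sum_l\gamma_{(b_\nu,l)}(\delta_i(b_\nu)-l)=(\delta_i(b_\nu)-l_0)\,\bar\gamma_{b_\nu}+\sum_l\gamma_{(b_\nu,l)}(l_0-l).
\]
For $l<l_0$ we have $\gamma_{(b_\nu,l)}\ge0$. For $l>l_0$, this coefficient is zero or is the negative leading coefficient. So all terms on the right are nonnegative, and hence zero. Thus $(b_\nu,l_0)$ is the only point over $b_\nu$ in the relation, and the leading coefficient is again $\bar\gamma_{b_\nu}\ge0$, a contradiction.
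\end{proof}

Write $z$ for the $m+|r|$ variables of $\cL_r$. For a good cell $\sigma$, define $z_\sigma(t)$ by the binomial equations
\begin{equation}\label{eq:start}
c_{b_\nu}t^{w(b_\nu)}z^{b_\nu}=u_\nu\,v\quad\text{for all }\nu,\qquad\text{where } v=\prod_\nu\Big(\frac{c_{b_\nu}t^{w(b_\nu)}}{u_\nu}\Big)^{u_\nu}.
\end{equation}
As $\sigma$ is a lattice basis, these equations have a unique solution in the torus with coordinates $(\lambda_0,z)$, and the choice of $v$ makes $\lambda_0=1$. No roots are extracted. Each coordinate is a Laurent monomial in $t$, the $c_{b_\nu}$ and the $u_\nu$.

\begin{proposition}\label{prop:series}
For each good cell $\sigma$ of type $r$, the function $\cL_r$ has a critical point $z_\sigma(t)(1+O(t))$. Its coordinates are convergent Laurent series in $t$ with coefficients in the field generated by the $c_a$. For small $t\neq0$, these $D(r)$ points are distinct and nondegenerate, and their critical values are nonzero.
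\end{proposition}

\begin{proof}
Write $a\in A\setminus\sigma$ as $a=\sum_\nu\gamma_\nu b_\nu$. The $\gamma_\nu$ are integers with sum $1$. By Cramer's rule they are, up to sign, determinants of at most $n+m+1$ vectors of $1$-norm at most $1+\max_j|d_j|$. So $|\gamma_\nu|\le K-1$. By Lemma \ref{lem:lex}, the relation $a-\sum_\nu\gamma_\nu b_\nu=0$ has positive leading coefficient. The values of $w$ are distinct powers of $K$, so
\begin{equation}\label{eq:gap}
w(a)-\sum_\nu\gamma_\nu w(b_\nu)\ \geq\ 1 .
\end{equation}
Substitute $z=z_\sigma(t)\exp(\xi)$ coordinatewise. We give $\xi$ an extra entry $0$ for $\lambda_0$, so that $\xi$ ranges over the hyperplane $\langle o,\xi\rangle=0$. The term of $v^{-1}\cL_r$ indexed by $a$ has order in $t$ equal to the left side of \eqref{eq:gap}. Hence
\[
v^{-1}\cL_r=\sum_\nu u_\nu\exp\langle b_\nu,\xi\rangle+O(t),
\]
and this is holomorphic in $(t,\xi)$. For $t=0$, its value at $\xi=0$ is $1$, and its differential there is $\langle o,\xi\rangle=0$. In the coordinates $\eta_\nu=\langle b_\nu,\xi\rangle$, the Hessian is the restriction of the nondegenerate form $\sum_\nu u_\nu\eta_\nu^2$ to the hyperplane $\sum_\nu u_\nu\eta_\nu=0$. This hyperplane is the orthogonal complement of $(1,\dots,1)$, a vector on which the form takes the value $1$. So the Hessian is nondegenerate.

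The implicit function theorem now gives a convergent series $\xi(t)=O(t)$ of nondegenerate critical points, with coefficients in the stated field. The critical value is $v(1+O(t))$. The cell $\sigma$ is the set of terms of $\cL_r$ that have lowest order along this series, so different cells give different series.
\end{proof}

\begin{example}[$k=1$, $r=2$, $d_0=1$, $d_1=2$]
Call the two variables $x,y$, and write $\lambda=\lambda_1$. The monomials are ordered as
\[
1<y<x<\lambda<\lambda y<\lambda y^2<\lambda x<\lambda xy<\lambda x^2 .
\]
The root $(1,\lambda)$ has children $(1,x,\lambda)$, $(x,\lambda,\lambda x)$ and $(x,\lambda x,\lambda x^2)$. Only the second has good children. They are $(x,\lambda y,\lambda y^2,\lambda x)$ with weights $(1,2,-1,-1)$, and $(x,\lambda y^2,\lambda x,\lambda xy)$ with weights $(1,1,1,-2)$. They give the two critical points of a linear function on a conic.
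\end{example}

For $Z=\C^n$ we are done: $\cL_{\bn}$ is the Lagrangian of an instance with $D(\bn)$ nondegenerate critical points. For a general variety we use all the $\cL_r$ at once.

\begin{theorem}\label{thm:instance}
Fix a generic flag, nonzero numbers $c_a$, and a sufficiently small $t\neq0$. Let $f_j$ be obtained from \eqref{eq:F} by the substitution $y_{i,l}=\varepsilon^{\,l}\ell_{i,l}$. For all sufficiently small $\varepsilon\ne0$ the following hold.
\begin{enumerate}
\item The instance $f$ has $\Delta(Z)$ nondegenerate critical points, one for each pair of an anchor $p$ and a good cell $\sigma$ of the same type. If $\Delta(Z)>0$, it has no other critical points.
\item Suppose that $Z$, the flag, the $c_a$, $t$ and $\varepsilon$ are real. Then the critical point of $(p,\sigma)$ is real if and only if $p$ is real. So if $\beta_r^{\R}$ anchors of type $r$ are real, then exactly $\sum_r\beta_r^{\R}D(r)$ of these critical points are real.
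\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ be an anchor of type $r$. The section $Z_r$ is transversal and $\ell_{i,r_i}(p)\ne0$. So the functions $\ell_{i,l}/\ell_{i,r_i}$ with $l<r_i$ can be completed, by functions $\zeta$, to local coordinates on $Z$ centred at $p$. The $\zeta$ are then coordinates on $Z_r$. For $\varepsilon\neq0$ define new coordinates $(y,\zeta,\mu)$ on an open subset of $\Zreg\times\C^m$ by
\[
\frac{\ell_{i,l}}{\ell_{i,r_i}}=\varepsilon^{\,r_i-l}\,y_{i,l}\quad(l<r_i),\qquad
\lambda_j=\mu_j\prod_i\big(\varepsilon^{r_i}\ell_{i,r_i}\big)^{d_{0,i}-d_{j,i}} .
\]
The ratio $\varepsilon^l\ell_{i,l}/(\varepsilon^{r_i}\ell_{i,r_i})$ equals $y_{i,l}$ for $l<r_i$, equals $1$ for $l=r_i$, and is $O(\varepsilon)$ for $l>r_i$. The $F_j$ are multihomogeneous, so
\begin{equation}\label{eq:product}
\varepsilon^{-\langle r,d_0\rangle}\,\cL=\Phi_r|_{Z_r}(\zeta)\cdot\cL_r(y,\mu)+O(\varepsilon).
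\end{equation}
This function is holomorphic in $(\varepsilon,y,\zeta,\mu)$ near every point with $\varepsilon=0$ and $\zeta=0$.

The first factor in \eqref{eq:product} has a nondegenerate critical point with nonzero value at $\zeta=0$. By Proposition \ref{prop:series}, the second factor has one such point for each good cell. At a pair of these points the product is critical, and its Hessian is block diagonal with invertible blocks. By the implicit function theorem, this point continues to a nondegenerate critical point of $\cL$ for small $\varepsilon\ne0$.

As $\varepsilon\to0$, the $x$-coordinate of this point tends to $p$. The anchor $p$ determines its type, since $r_i$ is the least $l$ with $\ell_{i,l}(p)\ne0$. For fixed $p$, the limit of $(y,\mu)$ determines $\sigma$. So the points are distinct. Their number is $\Delta(Z)$ by Lemma \ref{lem:cells} and Theorem \ref{thm:count}, and Lemma \ref{lem:conservation} completes the proof of (1).

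For (2), suppose first that $p$ is real, and choose $\zeta$ real. The critical points from Proposition \ref{prop:series} are real, and so are their continuations, by uniqueness in the implicit function theorem. If $p$ is not real, then neither are the points close to it.
\end{proof}

\section{Real critical points}\label{sec:real}

By Theorem \ref{thm:instance}, all critical points can be made real once we have a generic real flag with only real anchors. The constraints $f_1,\dots,f_m$ play no part in this condition. For $I\subseteq\{1,\dots,k\}$ put $Z_{r,I}=Z_r\cap\{\ell_{i,r_i}=0\text{ for }i\in I\}$.

\begin{lemma}\label{lem:euler}
If $Z$ is smooth and the flag is generic, then
\[
\beta_r(Z)=(-1)^{N-|r|}\sum_I(-1)^{|I|}\chi(Z_{r,I}).
\]
\end{lemma}

\begin{proof}
The inclusion of $Z$ in $\tZ\setminus B$ is a section of $\pi$, so its image is closed as well as dense. Hence $\tZ\setminus Z=B$. Let $\cV$ be the closure of $Z_r$ in $\tZ$, and let $U=Z_r\setminus\{\Phi_r=0\}$. By \eqref{eq:snc}, $C=\cV\setminus U$ is a simple normal crossing divisor. The function $\Phi_r$ has a zero or a pole along each of its components. So the section $d\log\Phi_r$ of $\Omega^1_\cV(\log C)$ has nonzero residues, and vanishes only at the anchors. The top Chern number of this bundle is $(-1)^{\dim U}\chi(U)$, by the logarithmic Poincar\'e--Hopf theorem; see \cite{Huh}. Inclusion and exclusion gives the claim.
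\end{proof}

By an \emph{ellipsoid} we mean the image of $\{\xi_0^2+\dots+\xi_N^2=1\}$, with $N\ge1$, under an injective affine map $\C^{N+1}\to\C^n$ with real coefficients. It need not be compatible with the groups of variables.

\begin{theorem}\label{thm:real}
Let $Z$ be $\C^n$, an affine subspace defined over $\R$, or an ellipsoid. For all $d_0\in\Z_{>0}^k$ and $d_1,\dots,d_m\in\Z^k_{\ge0}$, there is a nonempty open set of real instances with $\Delta(Z)$ real nondegenerate critical points. Thus $\Delta(Z)$ is the maximal number of real nondegenerate critical points of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Real nondegenerate critical points persist under real perturbations. By Theorems \ref{thm:count} and \ref{thm:instance}, it suffices to find a generic real flag whose anchors are all real.

For an affine subspace, every generic real flag works. This is Varchenko's observation \cite{Var}, and we recall a short argument. Let $p$ be an anchor of type $r$, with imaginary part $b$. The vector $b$ is tangent to the real affine space $Z_r$. Let $\ell_i'$ be the linear part of $\ell_{i,r_i}$. Then
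\[
0=\operatorname{Im}\,(d\log\Phi_r)_p(b)=-\sum_i d_{0,i}\,\frac{\ell_i'(b)^2}{|\ell_{i,r_i}(p)|^2}.
\]
So all $\ell_i'(b)$ vanish, and $\Phi_r$ is invariant under translation along $b$. Since $p$ is nondegenerate, $b=0$.

Now let $Z$ be an ellipsoid with centre $x_c$ and affine span $\Lambda$. Take a generic real flag and replace each $\ell_{i,l}(x)$ by $\ell_{i,l}(x_c+R(x-x_c))$. The flag stays generic for all but finitely many $R$. For large $R$, every nonempty intersection of $\Lambda$ with hyperplanes of the flag meets the interior of the real solid ellipsoid. So each $Z_{r,I}$ is either empty or the complexification of a real sphere, onto which it deformation retracts. In both cases $\chi(Z_{r,I})=\chi(Z_{r,I}(\R))$.

Let $U_\R$ be the manifold of real points of $Z_r\setminus\{\Phi_r=0\}$. By Lemma \ref{lem:euler}, additivity of the compactly supported Euler characteristic, and Poincar\'e duality, $\beta_r(Z)=|\chi(U_\R)|$. The function $-\log|\Phi_r|$ on $U_\R$ is a Morse function that is proper and bounded below. It therefore has at least $|\chi(U_\R)|$ critical points. So all $\beta_r(Z)$ anchors are real.
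\end{proof}

\begin{example}
Take $\bn=(2,2)$, $d_0=(1,1)$ and $d_1=d_2=(2,2)$, so that $D(\bn)=208$. The instance solved in \cite[Section 4]{Rose} has $22$ real critical points. In the instance with Lagrangian $\cL_{\bn}$, with $c_a=1$ and small $t>0$, all $208$ are real.
\end{example}

We can now drop the requirement that the groups of variables be disjoint. Let $S_1,\dots,S_k$ be nonempty subsets that cover $\{1,\dots,N\}$. Let $\Sigma_i\subset\R^N$ be the convex hull of the origin and the unit vectors indexed by $S_i$. Put $e_I=\sum_{i\in I}e_i$ and
\[
\mathcal P=\Big\{a\in\Z_{\ge0}^k:\ \sum_{i\in J}a_i\le\Big|\bigcup_{i\in J}S_i\Big|\ \text{ for all }J\subseteq\{1,\dots,k\}\Big\}.
\]

\begin{corollary}\label{cor:overlap}
Let $f_0,\dots,f_m$ be generic polynomials on $\C^N$ with Newton polytopes $\sum_id_{j,i}\Sigma_i$. Then $f_0$ has exactly
\[
\sum_{r\in\mathcal P}D(r)\sum_{I:\ r+e_I\in\mathcal P}(-1)^{N-|r|-|I|}
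\]
critical points on $\{f_1=\dots=f_m=0\}$. For a nonempty open set of real coefficients, all of them are real.
\end{corollary}

\begin{proof}
Let $Z$ be the image of the diagonal embedding $\C^N\to\prod_i\C^{S_i}$. By the integrality of bipartite flows, each lattice point of $\sum_id_{j,i}\Sigma_i$ is a sum of lattice points of the summands. So the polynomials of multi-degree at most $d_j$ restrict onto the polynomials supported in this polytope, and Theorems \ref{thm:count} and \ref{thm:real} apply.

The space $Z_{r,I}$ is defined by affine-linear equations with generic constant terms. It is nonempty exactly when their linear parts are independent, and then its Euler characteristic is $1$. By Rado's theorem \cite{Rado}, a finite family of subspaces has linearly independent representatives if and only if any $s$ of its members span a space of dimension at least $s$. Here this condition reads $r+e_I\in\mathcal P$. Lemma \ref{lem:euler} gives the formula.
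\end{proof}

\begin{example}
Take the groups $\{x,y\}$, $\{y,z\}$, $\{x,z\}$, with $m=1$ and $d_0=d_1=(1,1,1)$. Up to permutation, the types with $\beta_r\ne0$ are the following.
\[
\begin{array}{c|ccccc}
r&(1,1,1)&(2,1,0)&(1,1,0)&(2,0,0)&(1,0,0)\\\hline
\text{permutations}&1&6&3&3&3\\
\beta_r&1&1&2&1&1\\
D(r)&9&2&2&0&1
\end{array}
\]
There are $9+12+12+0+3=36$ critical points, and all of them can be real.
\end{example}

\section{Homotopy continuation}\label{sec:homotopy}

Assume $\Delta(Z)>0$. The instances with $\Delta(Z)$ nondegenerate critical points form a set that is constructible and open, hence Zariski open. Over it the critical points form a covering space. A generic complex path from the instance of Theorem \ref{thm:instance} to a generic target stays in this set. Tracking the critical points along it solves the target with exactly one path per solution.

For $Z=\C^n$, the start points require no equation solving and no search for mixed cells. One lists the good cells by the integer recursion \eqref{eq:split} and evaluates \eqref{eq:start}. For general $Z$ one also needs the anchors, which are computed once for given $Z$ and $d_0$. The exponents $w$ were chosen to keep the proof short and are far too large for numerical work. Any integer exponents satisfying \eqref{eq:gap} for all good cells serve equally well. We make no claim about running time.

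\medskip
\paragraph{Outlook}
The positivity of $d_0$ cannot simply be dropped. For $\bn=(1,1)$, $d_0=(1,0)$ and $d_1=(1,b)$ with $b\ge1$, we are counting the $2b-2$ critical points of a generic rational function of degree $b$, whereas $D(\bn)=2b-1$. Nor does Theorem \ref{thm:real} extend to all Newton polytopes. For any nonzero real coefficients, $c_1x_1+\dots+c_4x_4+c_5x_1x_2x_3x_4$ has three critical points, and only one is real. We leave open whether the real statement of Corollary \ref{cor:overlap} extends to all integral polymatroids, and which other varieties admit a generic flag with only real anchors.

{\small
\begin{thebibliography}{MRWW22}

\bibitem[CHKS06]{CHKS} F.~Catanese, S.~Ho\c{s}ten, A.~Khetan and B.~Sturmfels, \emph{The maximum likelihood degree}, Amer. J. Math. 128 (2006), 671--697.

\bibitem[Est24]{Est} A.~Esterov, \emph{Engineered complete intersections: slightly degenerate Bernstein--Kouchnirenko--Khovanskii}, arXiv:2401.12099.

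\bibitem[EMM26]{EMM} A.~Esterov, R.~Mohr and Y.~Mukhina, \emph{Engineered complete intersections: algorithmic aspects}, arXiv:2607.23622.

\bibitem[Goe26]{Goe} M.~Goertz, \emph{Linear optimization degrees of varieties}, arXiv:2612.32434.

\bibitem[HPPS21]{HPPS} C.~Haase, A.~Paffenholz, L.~Piechnik and F.~Santos, \emph{Existence of unimodular triangulations: positive results}, Mem. Amer. Math. Soc. 270 (2021).

\bibitem[HS95]{HS} B.~Huber and B.~Sturmfels, \emph{A polyhedral method for solving sparse polynomial systems}, Math. Comp. 64 (1995), 1541--1555.

\bibitem[Huh13]{Huh} J.~Huh, \emph{The maximum likelihood degree of a very affine variety}, Compos. Math. 149 (2013), 1245--1266.

\bibitem[IS03]{IS} I.~Itenberg and E.~Shustin, \emph{Critical points of real polynomials and topology of real algebraic T-surfaces}, Geom. Dedicata 101 (2003), 61--91.

\bibitem[Koz17]{Koz} K.~Kozhasov, \emph{On fully real eigenconfigurations of tensors}, arXiv:1707.04005.

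\bibitem[LMR23a]{LMR} J.~Lindberg, L.~Monin and K.~Rose, \emph{The algebraic degree of sparse polynomial optimization}, arXiv:2308.07765.

\bibitem[LMR23b]{LMR2} J.~Lindberg, L.~Monin and K.~Rose, \emph{A polyhedral homotopy algorithm for computing critical points of polynomial programs}, arXiv:2302.04117.

\bibitem[MRWW22]{MRWW} L.~Maxim, J.~I.~Rodriguez, B.~Wang and L.~Wu, \emph{Linear optimization on varieties and Chern--Mather classes}, arXiv:2208.09073.

\bibitem[NR09]{NR} J.~Nie and K.~Ranestad, \emph{Algebraic degree of polynomial optimization}, SIAM J. Optim. 20 (2009), 485--502.

\bibitem[Rad42]{Rado} R.~Rado, \emph{A theorem on independence relations}, Quart. J. Math. 13 (1942), 83--89.

\bibitem[Ros22]{Rose} K.~Rose, \emph{Multi-degrees in polynomial optimization}, arXiv:2209.10670.

\bibitem[SS16]{SS} M.~Safey El Din and P.-J.~Spaenlehauer, \emph{Critical point computations on smooth varieties: degree and complexity bounds}, Proc. ISSAC 2016, 183--190.

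\bibitem[Sel25]{Sel} F.~Selyanin, \emph{Newton numbers, vanishing polytopes and algebraic degrees}, arXiv:2507.03661.

\bibitem[Var95]{Var} A.~Varchenko, \emph{Critical points of the product of powers of linear functions and families of bases of singular vectors}, Compositio Math. 97 (1995), 385--401.

\end{thebibliography}
}

\end{document}
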